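# The Collapse of Optimal-Transport Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport between protected groups is used in place of a causal model to define counterfactual fairness. With more than two groups, optimal transport maps are known not to compose. We show that this defect can eliminate every informative predictor. In any dimension $d\ge2$, for a Baire-generic triple of densities, the composition of the three optimal maps around the triangle is ergodic. Hence, with three or more groups, generically only constant predictors are fair. With four groups, the collapse can be quantitative and stable: on an open set of smooth causal models, accumulating at a linear additive one, the fairness penalty bounds the variance of every predictor. Causal counterfactual fairness allows perfect prediction in the same models. Both thresholds are sharp: two groups never collapse, and three groups never satisfy such a variance bound.

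**Keywords:** Counterfactuals, Optimal transport, Fairness, Holonomy, Ergodicity

## 1 Introduction

A decision rule is *counterfactually fair* if it gives each individual the output they would have received in another protected group (Kusner et al., 2017). Finding this counterpart requires a structural causal model (SCM), which is rarely available. Following Black et al. (2020), De Lara et al. (2021) match each pair of groups by optimal transport instead. They prove that this recovers the causal counterparts in some SCMs, including linear additive ones. They then propose a fairness criterion and a penalized learning procedure for any finite number of groups, and argue that the substitution remains relevant beyond these SCMs.

Which predictors satisfy the resulting criterion? With two groups, any predictor on one group extends to a fair predictor. The same holds for the causal criterion in an invertible SCM, for any number of groups. With three groups, however, an individual can be transported from the first group to the second, to the third, and back to the first. They generally return as someone else, and a fair predictor must treat both persons equally. Repeating the trip forces the predictor to be constant along the orbits of a dynamical system. We prove that these orbits typically equidistribute in the whole population.

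### 1.1 Outline of contributions

1. Sections 2 and 3 give the background and identify fair predictors with the invariant functions of a measure-preserving map, the *holonomy*.
2. Section 4.1 shows that the holonomy of three densities is generically ergodic, so that only constants are fair (Theorem 1).
3. Section 4.2 gives an open set of smooth four-group models in which the fairness penalty satisfies a Poincaré inequality (Theorem 2). Section 4.3 shows that the numbers three and four are optimal.
4. Section 5 draws the consequences for fair learning.

All proofs are in the appendices.

### 1.2 Related work

Causal counterfactual maps compose, whereas optimal transport maps generally do not. This is discussed by Dance and Bloem-Reddy (2024), De Lara and Ganassali (2025) and Baptista et al. (2026). Wang et al. (2026) study the cost of restoring coherence. Abdelgalil and Georgiou (2024, 2026) study the holonomy of optimal transport, and in particular the maps reached as the loop of distributions varies. Its infinitesimal form underlies the curvature of Wasserstein space (Lott, 2008). Our question concerns instead the dynamics generated by a *fixed* set of three or four distributions. A nontrivial holonomy does not settle it: for Gaussian groups, the Mahalanobis radius is always a fair predictor. To our knowledge, neither generic ergodicity nor a spectral gap was known in this setting.

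Nilforoshan et al. (2022) use a Markov-chain argument to show that causal fairness constraints can force constant policies when counterfactuals are random. Here every individual has exactly one counterpart in each group.

Generic ergodicity goes back to Oxtoby and Ulam (1941) and Halmos (1944), whose Baire-category scheme we follow. Tang and Li (2027) prove it for volume-preserving $C^1$ diffeomorphisms, using random local perturbations. These works perturb the map freely. We can only perturb three densities, and a local change of a density alters the optimal maps everywhere. Theorem 2 uses the principle, developed by DeWitt and Dolgopyat (2025), that the action of diffeomorphisms on cotangent directions can produce a spectral gap. We implement it with the defect measures of Tartar (1990) and Gérard (1991).

## 2 Mass transportation

Let $\mathcal D$ be the set of absolutely continuous probability measures on $\mathbb R^d$ with finite second moment. It is complete for the weighted total variation distance
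$$\|\mu-\nu\|_*:=\int(1+|x|^2)\,d|\mu-\nu|(x).$$
Convergence for this distance implies convergence in total variation and in the Wasserstein distances $W_1$ and $W_2$. We use three classical facts.

**(T1)** (Brenier, 1991; McCann, 1995.) For $\mu,\nu\in\mathcal D$, the optimal plan for the quadratic cost is unique. It is induced by the gradient of a convex function, the *Brenier map*, whose almost-everywhere inverse is the Brenier map from $\nu$ to $\mu$. A map $T$ with $T_\sharp\mu=\nu$ is the Brenier map if one can attach to each point $y$ of a set $E$ of full $\mu$-measure an affine function $\ell_y$ of slope $T(y)$, such that
$$\ell_y(y)\ge \ell_{y'}(y)\qquad\text{for all }y,y'\in E.\tag{1}$$

**(T2)** (McCann, 1995.) If $\mu^n\to\mu$ and $\nu^n\to\nu$ weakly, all in $\mathcal D$, then the optimal plans converge weakly to the optimal plan.

**(T3)** (Caffarelli, 1992; Morrey, 1958.) Let $\mu,\nu$ be carried by an open ball $\Omega$, with densities given by polynomials that are positive on $\overline\Omega$. Then the Brenier map $\nabla\phi$ is a real-analytic diffeomorphism of $\Omega$, and $D^2\phi>0$.

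The next lemma turns a discrete matching into a Brenier map between densities.

**Lemma 1.** *Let $E=F\cup\{b_1,\dots,b_q\}$, where $F$ is bounded, possibly empty, and $b_p\notin\overline F$. Suppose that (1) holds with bounded slopes $T(y)$, and with a uniform positive margin whenever $y\ne y'$ are not both in $F$. Then, for all small $r>0$, the extension*
$$T(b_p+\zeta):=T(b_p)+\zeta,\qquad|\zeta|<r,$$
*satisfies criterion (1) on $F\cup\bigcup_pB(b_p,r)$.*

## 3 Counterfactual models

### 3.1 Problem setup

Let $X\in\mathbb R^d$ be the features and $S\in\{0,\dots,K-1\}$ the protected attribute. We assume $p_s:=\mathbb P(S=s)>0$ and $\mu_s:=\mathcal L(X\mid S=s)\in\mathcal D$. Write $T_{ts}$ for the Brenier map from $\mu_s$ to $\mu_t$. A *predictor* is a measurable real function $h(x,s)$, which includes classifiers.

**Definition 1** (De Lara et al., 2021). A predictor is *transport-fair* if $h(x,s)=h(T_{ts}(x),t)$ for all $s,t$ and $\mu_s$-almost every $x$. Its *fairness penalty* is
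$$\operatorname{Pen}(h):=\sum_sp_s\sum_{t\neq s}\int|h(x,s)-h(T_{ts}(x),t)|^2\,d\mu_s(x).$$

We say that $\boldsymbol\mu=(\mu_s)_s$ *collapses* if $h(X,S)$ is almost surely constant for every transport-fair $h$.

For comparison, we call *invertible SCM* a model $X=f_S(U)$ in which $U$ is independent of $S$ and each $f_s$ is injective outside a null set. These are the models satisfying assumptions (A), (RE) and (I) of De Lara et al. (2021). Their counterfactual maps are $f_t\circ f_s^{-1}$, so every predictor of the form $h(x,s)=q(f_s^{-1}(x))$ is counterfactually fair in the causal sense. Every $\boldsymbol\mu\in\mathcal D^K$ is generated by such a model, for instance with $U\sim\mu_0$ and $f_s=T_{s0}$.

### 3.2 Holonomy

For $K\geq3$, the *holonomy* of the first three groups is
$$H:=T_{02}\circ T_{21}\circ T_{10}.$$
It is invertible and preserves $\mu_0$. If $h$ is transport-fair, then $h(\cdot,0)$ is $H$-invariant and determines $h$. Therefore **$\boldsymbol\mu$ collapses whenever $H$ is ergodic**.

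For $K=3$ the converse holds. Indeed, given a function $u$, the predictor $h_u(x,s):=u(T_{0s}(x))$ satisfies
$$\mathcal L(h_u(X,S))=u_\sharp\mu_0,\qquad\operatorname{Pen}(h_u)=(p_1+p_2)\,\|u\circ H-u\|^2_{L^2(\mu_0)}.\tag{2}$$

For a bounded continuous $u$, set
$$\Phi_u(\boldsymbol\mu):=\inf_{M\ge1}\operatorname{Var}_{\mu_0}\Big(\frac1M\sum_{t=0}^{M-1}u\circ H^t\Big).$$
By the mean ergodic theorem, this is the variance of the projection of $u$ onto the invariant functions. Hence every square-integrable transport-fair $h$ satisfies
$$\operatorname{Cov}_{\mu_0}\big(h(\cdot,0),u\big)^2\le\Phi_u(\boldsymbol\mu)\operatorname{Var}_{\mu_0}h(\cdot,0).\tag{3}$$

**Lemma 2.** *For every $M$, the law of $(x,Hx,\dots,H^Mx)$ under $\mu_0$ depends continuously on $\boldsymbol\mu\in\mathcal D^K$, for weak convergence. In particular, $\Phi_u$ is upper semicontinuous.*

### 3.3 Example

The following construction contains the idea behind Theorem 1.

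**Example 1** (every permutation is a holonomy). Let $d\ge2$ and let $\sigma$ be a permutation of $[n]:=\{1,\dots,n\}$. Let groups $0$, $1$ and $2$ be uniform on the unions of the balls of radius $r$ around, respectively,
$$x_k=ke_1,\qquad y_k=ke_1+(\sigma(k)-k)e_2,\qquad z_k=k(e_1+e_2),\qquad k\in[n].$$
We have $y_k\cdot x_l=kl$, $\;y_k\cdot z_l=\sigma(k)l$ and $z_k\cdot x_l=kl$. Moreover, $l\mapsto kl-l^2/2$ has its unique maximum at $l=k$. Apply Lemma 1 to the affine functions with slopes $x_l$ or $z_l$ and constant terms $-l^2/2$. For small $r$, the Brenier maps translate the balls along
$$x_k\mapsto y_k\mapsto z_{\sigma(k)}\mapsto x_{\sigma(k)}.$$
Thus $H$ permutes the balls according to $\sigma$. Note that only the middle group depends on $\sigma$.

## 4 Theoretical results

### 4.1 Three groups: generic collapse

**Theorem 1.** *Let $d\ge2$ and $K\ge3$.*

1. *For every bounded continuous $u$ and every $\varepsilon>0$, the set $\{\Phi_u<\varepsilon\}\subset\mathcal D^K$ is open for weak convergence and dense for $\|\cdot\|_*$.*
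2. *The tuples with ergodic holonomy form a dense $G_\delta$ subset of $(\mathcal D^K,\|\cdot\|_*)$. For each of them, every transport-fair predictor is constant.*

The first item shows that the phenomenon is not confined to irregular densities. By (3), on an open dense set of tuples, every fair predictor is nearly uncorrelated with a prescribed score $u$. This set contains, for example, a dense family of Gaussian mixtures.

The proof moves a small fraction of each population into a chain of copies of Example 1, placed along a closed curve. Two of the three Brenier maps are then known exactly. The third is unknown, but it does not depend on the permutation carried by the chain. We choose this permutation at random and obtain estimates that are uniform in the unknown map.

### 4.2 Four groups: stable and quantitative collapse

Let $B$ be the open unit ball, and let $U$ be uniform on $B$ and independent of $S\in\{0,1,2,3\}$. Consider the SCM
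$$X=b_S+U+\delta\,\xi_S(U),\tag{4}$$
where $b_s\in\mathbb R^d$ and $\xi_s\in C^{10}(2\overline B;\mathbb R^d)$. It is invertible for small $\delta$. For $\delta=0$, as in linear additive models, the causal counterfactual maps are translations and coincide with the Brenier maps. Define
$$a_0=0,\qquad a_1=x_1x_2,\qquad a_2=\frac12\sum_{i=1}^d i\,x_i^2,\qquad a_3=\frac{x_1^3}3+\sum_{i=1}^{d-1}x_ix_{i+1}.$$

**Theorem 2.** *Let $d\ge2$. There exist $c,C>0$, depending only on $d$ and $\min_sp_s$, with the following property. If $0<\delta\le c$ and $\max_s\|\xi_s-\nabla a_s\|_{C^{10}}\le c$, then every square-integrable predictor in model (4) satisfies*
$$\operatorname{Var}h(X,S)\le C\,\delta^{-4}\operatorname{Pen}(h).\tag{5}$$
*The exponent $4$ cannot be lowered.*

Collapse therefore holds on an open set of smooth mechanisms, whose groups have positive densities on convex domains. This open set comes arbitrarily close to a model in which optimal transport is exactly right. Inequality (5) persists if arbitrary further groups are added.

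### 4.3 Sharpness of the thresholds

**Proposition 1.** *Let $\boldsymbol\mu\in\mathcal D^K$.*

1. *If $d=1$ or $K=2$, every measurable function on group $0$ extends to a transport-fair predictor.*
2. *If $K=3$, there is no finite $C$ such that $\operatorname{Var}h(X,S)\le C\operatorname{Pen}(h)$ for all binary classifiers $h$.*

## 5 Application to counterfactually fair learning

### 5.1 Learning problem

Let $Y$ be a square-integrable outcome. With the quadratic loss, the risk proposed by De Lara et al. (2021) is
$$\mathcal R_\lambda(h):=\mathbb E\,|h(X,S)-Y|^2+\lambda\operatorname{Pen}(h).$$

**Corollary 1.** *Let $h_\lambda$ satisfy $\mathcal R_\lambda(h_\lambda)\le\operatorname{Var}Y$, as does any minimizer over a class containing the constants.*

1. *If $\boldsymbol\mu$ collapses, then $h_\lambda(X,S)\to\mathbb E[Y]$ in $L^2$ as $\lambda\to\infty$.*
2. *In the setting of Theorem 2, the standard deviations satisfy*
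$$\operatorname{sd}\big(h_\lambda(X,S)\big)\le\frac{2\operatorname{sd}(Y)}{1+\lambda\delta^4/C}.$$

In particular, suppose that the data come from an invertible SCM and that $Y=q(U)$. A causally fair predictor then has zero error. Yet if $\boldsymbol\mu$ collapses, enforcing the transport criterion removes all predictive power, however rich the class of predictors.

Moreover, collapse cannot be ruled out from data without further assumptions.

**Corollary 2.** *Let $d\ge2$ and $K\ge3$, and fix $(p_s)_s$. If a test based on $n$ independent copies of $(X,S)$ rejects with probability at most $\alpha$ under every collapsing tuple, then it does so under every tuple in $\mathcal D^K$.*

### 5.2 Discussion

The obstruction comes from imposing fairness around cycles of groups. It disappears if the constraints are imposed only along a spanning tree, or if all groups are matched through one reference distribution, as with the quantile-preserving maps studied by De Lara and Ganassali (2025). The tree or the reference is then a modeling choice to be justified.

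Our results have three limits. Theorem 1 gives no rate, and we do not claim genericity in smooth topologies. Theorem 2 provides an open set of smooth models, which we do not prove to be dense. Both theorems concern the quadratic cost.

## 6 Conclusion

The behavior of optimal-transport counterfactual fairness depends sharply on the number of groups. With two groups, fair predictors are as plentiful as in an invertible causal model. With three, they are generically constant. With four, even approximately fair predictors can be forced to be nearly constant, stably and in smooth models. Agreement between transport and causality on linear additive models therefore does not justify the pairwise criterion on nearby models.

## Appendix A. Proofs of Sections 2 and 3

**Proof of Lemma 1.** Attach to $b_p+\zeta$ the affine function
$$y\mapsto\ell_{b_p}(y)+\zeta\cdot(y-b_p)-|\zeta|^2/2.$$
For two points of the same ball, (1) reads $|\zeta-\zeta'|^2\ge0$. For two points of $F$, it is unchanged. Every other inequality changes by $O(r)$ uniformly, and the margin absorbs this change. ∎

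**Proof of Lemma 2.** Let $\boldsymbol\mu^n\to\boldsymbol\mu$ weakly. The laws of the sequences $(x,T_{10}x,T_{21}T_{10}x,Hx,\dots,H^Mx)$ associated with $\boldsymbol\mu^n$ are tight. By (T2), under any limit point, each pair of consecutive coordinates follows the corresponding optimal plan of $\boldsymbol\mu$. These plans are deterministic, so they determine the limit. Finally, $\Phi_u$ is an infimum of continuous functions. ∎

## Appendix B. Proof of Theorem 1

It suffices to treat $K=3$. Openness follows from Lemma 2. Choose countably many bounded continuous functions $u$ whose span is dense in $L^2(\mu)$ for every probability measure $\mu$. The holonomy is ergodic if and only if all the corresponding $\Phi_u$ vanish. By Baire's theorem, item 2 follows from item 1, and only density remains to be proved.

Fix $\bar{\boldsymbol\mu}\in\mathcal D^3$, a continuous $u$ with $|u|\le1/2$, and $\varepsilon>0$. We construct a triple within distance $8\varepsilon$ of $\bar{\boldsymbol\mu}$ for which $\Phi_u\le4\varepsilon$. Choose $L$ and then an integer $N$ such that
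$$\int_{|x|>L}(1+|x|^2)\,d\bar\mu_s<\varepsilon\quad\text{for all }s,\qquad\frac{1+L^2}N<\varepsilon.\tag{6}$$

### Step 1. Removing short periods

*There is a triple $\boldsymbol\mu$ of polynomial densities on a ball $\Omega$, as in (T3), such that $\|\mu_s-\bar\mu_s\|_*<\varepsilon$ and $H^kx\ne x$ almost everywhere for $1\le k\le N$.*

First approximate $\bar{\boldsymbol\mu}$ by a compactly supported triple. Take a second triple from Example 1, with $\sigma$ a cycle of length $N+1$, and translate it far away. Mix the two triples, giving the second the same small weight in all three groups.

No optimal plan moves mass between the two parts. Otherwise, since the weights agree, mass would move in both directions. This contradicts the monotonicity inequality $(x-x')\cdot(Tx-Tx')\ge0$ when the parts are far apart. Restrictions of optimal plans are optimal, so the holonomy acts on the second part by $\sigma$. Hence
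$$\int\min(1,|H^kx-x|)\,d\mu_0>0\qquad(1\le k\le N).$$

By Lemma 2, these inequalities persist when we approximate the mixture closely enough by positive polynomial densities on a large ball $\Omega$. By (T3), each $H^k-\mathrm{id}$ is then analytic on $\Omega$ and not identically zero. Its zero set is therefore null.

We fix this triple. Subtracting a constant from $u$ does not change $\Phi_u$, so we assume from now on that $\int u\,d\mu_0=0$ and $|u|\le1$.

### Step 2. A small connected set meeting most orbits

Consider the Borel sets $E\subset\Omega$ such that $E,HE,\dots,H^NE$ are disjoint up to null sets. By exhaustion, there is one that is maximal up to null sets, and $\mu_0(E)\le1/(N+1)$. By Step 1, every set of positive measure contains a set of this kind with positive measure. Maximality thus implies that the saturation $\bigcup_{k\in\mathbb Z}H^kE$ has full measure.

Choose a compact subset of $E$ whose saturation has measure greater than $1-\varepsilon$. Cover it by finitely many small balls, and join these by thin tubes. Since segments are null in dimension $d\ge2$, we obtain a connected open set $O_0\Subset\Omega$ with
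$$\eta:=\mu_0(O_0)\le\frac1N,\qquad\mu_0\Big(\bigcup_{k\in\mathbb Z}H^kO_0\Big)>1-\varepsilon.$$
Set $O_1:=T_{10}(O_0)$ and $O_2:=T_{21}(O_1)$. Then $\mu_s(O_s)=\eta$, and (6) gives
$$\int_{O_s}(1+|x|^2)\,d\mu_s\le3\varepsilon.\tag{7}$$

Consider the subspace of $L^1(\mu_0)$ formed by the functions $w+v\circ H-v$, with $w\in C_c(O_0)$ and $v\in C_c(\mathbb R^d)$. A bounded function annihilating this subspace is $H$-invariant and vanishes on $O_0$, hence on its saturation. By Hahn–Banach, the distance from $u$ to the subspace is less than $\varepsilon$. We can therefore fix $w$ and $v$ such that
$$\int|u-w-v\circ H+v|\,d\mu_0<\varepsilon,\qquad\text{and hence}\qquad\Big|\int w\,d\mu_0\Big|<\varepsilon.\tag{8}$$

### Step 3. Inserting permutations

Write $T_{01}=\nabla\phi$ and $T_{21}=\nabla\psi$. For integers $m,n$, let $\Lambda:=\mathbb Z_m\times[n]$. Call a permutation $\sigma$ of $\Lambda$ *admissible* if $\sigma(i,k)\in\{i,i+1\}\times[n]$ for all $(i,k)$.

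**Lemma 3.** *For every $\kappa>0$ there is $m\ge3$ such that the following holds for every $n$. There exist $r\in(0,\kappa)$, points $(x_p)_{p\in\Lambda}$ and $(z_p)_{p\in\Lambda}$, and, for each admissible $\sigma$, points $(y^\sigma_p)_{p\in\Lambda}$, with these properties.*

*(a) In each of the families $x$, $y^\sigma$, $z$, the balls of radius $r$ are disjoint and lie in $O_0$, $O_1$, $O_2$ respectively. The uniform laws $\nu_0$, $\nu_1$, $\nu_2$ on their unions satisfy $W_1(\nu_s,\mu_s(\cdot\mid O_s))<\kappa$.*

*(b) Let $\mu_s':=\mu_s|_{\Omega\setminus O_s}+\eta\,\nu_s$. The Brenier maps from $\mu_1'$ to $\mu_0'$ and to $\mu_2'$ equal $\nabla\phi$ and $\nabla\psi$ on $\Omega\setminus O_1$. For $|\zeta|<r$, they send $y^\sigma_p+\zeta$ to $x_p+\zeta$ and to $z_{\sigma(p)}+\zeta$, respectively.*

**Proof.** *The curve.* There are smooth embeddings $\gamma:\mathbb R/\mathbb Z\to O_1$ for which $\gamma_\sharp\mathrm{Leb}$ is arbitrarily close to $\mu_1(\cdot\mid O_1)$. To see this, approximate that law by a finitely supported one. Pass an embedded circle through its atoms, which is possible because $O_1$ is connected and $d\ge2$. Then parametrize the circle to spend nearly the prescribed time close to each atom.

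Fix $\gamma$ so that $\gamma_\sharp\mathrm{Leb}$ and its images under $\nabla\phi$ and $\nabla\psi$ are within $W_1$-distance $\kappa/2$ of the three conditional laws. For $i\in\mathbb Z_m$, set
$$\alpha_i=\gamma\Big(\frac im\Big),\quad\beta_i=\gamma\Big(\frac{i-1/2}m\Big),\quad b_{i,i}=\gamma\Big(\frac{i-1/4}m\Big),\quad b_{i,i+1}=\gamma\Big(\frac{i+1/4}m\Big).$$
The site $b_{ij}$ is at parameter distance $1/(4m)$ from $\alpha_i$ and $\beta_j$, and at least $3/(4m)$ from the other points $\alpha_{i'}$ and $\beta_{j'}$.

*Strict inequalities.* Let $P_y$ be the tangent affine function of $\phi$ at $y$. Put $\Delta(y',y):=\phi(y')-P_y(y')$ and $F:=\Omega\setminus O_1$. A segment from the curve to $F$ starts with a piece of fixed length inside $O_1$, where $D^2\phi$ is uniformly positive. Hence there is $c_0>0$ such that $\Delta(y,y')\ge c_0$ and $\Delta(y',y)\ge c_0$ for all $y$ on the curve and $y'\in F$.

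Along the curve, $\Delta(\gamma(t),\gamma(t'))=(q(t)+o(1))|t-t'|^2$ uniformly as $|t-t'|\to0$, with $q$ continuous and positive. This quantity is also bounded away from zero when $|t-t'|$ is. For large $m$ we thus have, for all $y\in F$ and $i'\ne i$,
$$P_y(y)-P_{\alpha_i}(y)\ge c_0,\qquad P_{\alpha_i}(b_{ij})-P_y(b_{ij})\ge\frac{c_0}2,\qquad P_{\alpha_i}(b_{ij})>P_{\alpha_{i'}}(b_{ij}).\tag{9}$$
The analogous inequalities hold for the tangent functions $P'_y$ of $\psi$, with $\beta_j$ in place of $\alpha_i$. Fix such an $m$, large enough that discretizing the curve changes each of the three laws by less than $\kappa/4$. This choice does not depend on $n$.

*Splitting the sites.* Move the $2m$ sites slightly so that no three are collinear, keeping positive margins in (9) and in its analogue. Choose nonzero vectors
$$\omega_i\perp(b_{i,i+1}-b_{i,i}),\qquad\omega_j'\perp(b_{j,j}-b_{j-1,j}),$$
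such that $\omega_i$ and $\omega'_j$ are linearly independent for $j\in\{i,i+1\}$. This is possible because the corresponding hyperplanes are distinct.

Let $\tau>0$ be small. If $\sigma(i,k)=(j,l)$, set $y^\sigma_{i,k}:=b_{ij}+\tau\rho$, where $\rho$ is the least-norm solution of $\omega_i\cdot\rho=k$ and $\omega_j'\cdot\rho=l$. Define
$$\ell_{i,k}(y):=P_{\alpha_i}(y)+\tau k\,\omega_i\cdot(y-b_{i,i})-\tau^2k^2/2,$$
$$\ell'_{j,l}(y):=P'_{\beta_j}(y)+\tau l\,\omega'_j\cdot(y-b_{j,j})-\tau^2l^2/2.$$
Let $x_{i,k}$ and $z_{j,l}$ be the slopes of these functions. They do not depend on $\sigma$. At the point $y^\sigma_{i,k}$, the orthogonality conditions give
$$\ell_{i,k}-\ell_{i,k'}=\tau^2(k-k')^2/2,\qquad\ell'_{j,l}-\ell'_{j,l'}=\tau^2(l-l')^2/2.$$

Attach $\ell_p$ to $y_p^\sigma$, and $P_y$ to $y\in F$. By (9) and the last display, the hypotheses of Lemma 1 hold for small $\tau$. They also hold if we attach $\ell'_{\sigma(p)}$ to $y^\sigma_p$ and $P'_y$ to $y\in F$. There are finitely many $\sigma$, so Lemma 1 and (T1) give (b) with a common radius $r$. Property (a) holds once $\tau$, and then $r$, are small enough. ∎

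Let $H_\sigma$ be the holonomy of $\boldsymbol\mu'$. Only $\mu_1'$ depends on $\sigma$, so the Brenier map from $\mu_2'$ to $\mu_0'$ does not. Therefore
$$H_\sigma=R\circ\hat\sigma,\qquad R:=H_{\mathrm{id}},\tag{10}$$
where $\hat\sigma(x_p+\zeta):=x_{\sigma(p)}+\zeta$ on $Z:=\bigcup_pB(x_p,r)$, and $\hat\sigma$ is the identity elsewhere.

We use $(i,k,\zeta)$ as coordinates on $Z$. Under $\mu_0'(\cdot\mid Z)$ they are independent and uniform. Let $\mathsf P$ be the orthogonal projection of $L^2(\mu_0')$ that averages over $(i,k)$ on $Z$ and is the identity off $Z$.

By (7), (8), Lemma 2 and the uniform continuity of $w$, we can fix $\kappa$ so small that, for all $n$ and all admissible $\sigma$,
$$\|\mu_s'-\bar\mu_s\|_*\le8\varepsilon,\qquad\int|u-w-v\circ H_\sigma+v|\,d\mu_0'<\varepsilon,\qquad\int|\mathsf Pw|\,d\mu_0'<\varepsilon.\tag{11}$$
For the last inequality, note that $w$ vanishes off $O_0$, and that on $Z$ the function $\mathsf Pw$ is uniformly close to $\eta^{-1}\int w\,d\mu_0$. Fixing $\kappa$ also fixes $m$.

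### Step 4. A random permutation

Take $n$ even. Let $\Sigma$ and $\Sigma'$ permute each block $\{i\}\times[n]$ uniformly at random, all $2m$ permutations being independent. Let $\Theta(i,k)$ equal $(i,k)$ if $k\le n/2$, and $(i+1,k)$ otherwise. Then $\sigma:=\Sigma'\Theta\Sigma$ is admissible. From now on, norms and inner products are those of $L^2(\mu_0')$ unless indicated.

Define the Markov operators
$$\mathsf Ng:=\mathbb E[g\circ\hat\sigma],\qquad\mathsf Qg:=\mathbb E[g\circ H_\sigma]=\mathsf N(g\circ R).$$
On $Z$, the value $\mathsf Ng(i,k,\zeta)$ is the average of $g(\cdot,\cdot,\zeta)$ over $\{i,i+1\}\times[n]$. Thus $\mathsf{NP}=\mathsf{PN}=\mathsf P$, and the Fourier transform on $\mathbb Z_m$ gives $\|\mathsf N(1-\mathsf P)\|\le\cos(\pi/m)$. Consequently,
$$\|g\|^2-\|\mathsf Ng\|^2\ge\sin^2(\pi/m)\,\|(1-\mathsf P)g\|^2.\tag{12}$$

The iterates of $H_\sigma$ reuse the same permutation. The next lemma shows that this has little effect.

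**Lemma 4.** *For every $t\ge0$, we have $\big|\mathbb E\langle u,u\circ H_\sigma^t\rangle-\langle u,\mathsf Q^tu\rangle\big|\le8t^2/n$.*

**Proof.** Start from $x\sim\mu_0'$ and apply $\hat\Sigma,\hat\Theta,\hat\Sigma',R$ cyclically, $t$ times. Compare this process with the Markov chain in which each application of $\hat\Sigma$ or $\hat\Sigma'$ to a point of $Z$ is replaced by an independent uniform resampling of its coordinate $k$. One cycle of this chain has transition operator $\mathsf Q$, and every intermediate state has law $\mu_0'$.

Call a trajectory *fresh* if no two of its resamplings have the same input $k$, and no two have the same output. Fix two of the $2t$ possible resampling times. The probability that both resamplings occur with equal outputs is at most $1/n$. The same bound holds for inputs. Indeed, given that the state at the earlier time lies in $Z$, its coordinate $k$ is uniform and independent of $(i,\zeta)$, and the later trajectory depends only on $(i,\zeta)$ and on new randomness. The chain is therefore fresh with probability at least $1-4t^2/n$.

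Given $x$, a fresh trajectory with $j$ resamplings has probability $n^{-j}$ for the chain. For the original process it has probability at least $n^{-j}$, since it prescribes $j$ values of independent uniform permutations of $[n]$, with distinct arguments and distinct images. Hence the probabilities that the two processes give to any event differ by at most $4t^2/n$. The claim follows from $|u|\le1$. ∎

### Step 5. Conclusion

For $M\geq1$, set $f:=M^{-2}\sum_{t,t'=0}^{M-1}\mathsf Q^{|t-t'|}u$. By Lemma 4,
$$\mathbb E\Big\|\frac1M\sum_{t=0}^{M-1}u\circ H_\sigma^t\Big\|^2\le\langle u,f\rangle+\frac{8M^2}n.\tag{13}$$

The function $f$ is a convex combination of the $\mathsf Q^tu$, with weights that are unimodal and at most $2/M$. Thus $|f|\le1$ and $|\mathsf Qf-f|\le4/M$. Since $\mathsf Q$ is a contraction,
$$\|\mathsf Q^*f-f\|^2\le2\langle f,f-\mathsf Qf\rangle\le8/M.$$
Now apply (12) to $g=f\circ R$. Its left side is $\|f\|^2-\|\mathsf Qf\|^2\le8/M$. Since $(1-\mathsf P)f=(1-\mathsf P)(f-\mathsf Qf)+\mathsf N(1-\mathsf P)g$, we get
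$$\|(1-\mathsf P)f\|\le\frac4M+\frac{\sqrt{8/M}}{\sin(\pi/m)}.$$

Finally, decompose
$$\langle u,f\rangle=\langle u-w-\mathsf Qv+v,f\rangle+\langle\mathsf Pw,f\rangle+\langle v,\mathsf Q^*f-f\rangle+\langle w,(1-\mathsf P)f\rangle.$$
By (11), averaged over $\sigma$, the first two terms are each at most $\varepsilon$. The last two are $O(M^{-1/2})$, with a constant that depends only on $\|v\|_\infty$, $\|w\|_\infty$ and $m$. In particular, it depends neither on $n$ nor on $R$.

Choose $M$ so that $\langle u,f\rangle\le3\varepsilon$ for all even $n$, and then an even $n\ge8M^2/\varepsilon$. By (13), some admissible $\sigma$ gives $\Phi_u(\boldsymbol\mu')\le4\varepsilon$. Together with (11), this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Translating a group only composes the Brenier maps with translations, so we take $b_s=0$. Put $f_s:=\mathrm{id}+\delta\xi_s$, and define
$$g_{ts}:=f_t^{-1}\circ T_{ts}\circ f_s,\qquad G_{st}:=g_{0t}\circ g_{ts}\circ g_{s0}\quad(1\le s<t\le3).$$
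These maps preserve the uniform law on $B$. We shall prove that, for $c$ small enough,
$$\operatorname{Var}(u)\le C_d\,\delta^{-4}\max_{1\le s<t\le3}\|u\circ G_{st}-u\|^2\qquad\text{for all }u\in L^2(B).\tag{14}$$

This implies (5). Indeed, set $u_s:=h(f_s(\cdot),s)$ and $\epsilon:=(\operatorname{Pen}(h)/\min_sp_s)^{1/2}$. Then $\|u_s-u_t\circ g_{ts}\|\le\epsilon$, so $\|u_0\circ G_{st}-u_0\|\le3\epsilon$, and (14) bounds $\operatorname{Var}(u_0)$. For every group $s$, including any additional one,
$$\|h(\cdot,s)-\mathbb Eu_0(U)\|_{L^2(\mu_s)}\le\operatorname{sd}(u_0)+\epsilon.$$

### Step 1. Expansion of the holonomies

Let $\mathsf L$ be the Leray projection on $B$. It maps a vector field $W$ to the unique divergence-free field tangent to $\partial B$ that differs from $W$ by a gradient. It commutes with rotations and preserves smoothness on $\overline B$. Set
$$v_{st}:=-\mathsf L(D^2a_s\nabla a_t).$$

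**Lemma 5.** *As $\delta\to0$ and $\xi_s\to\nabla a_s$ in $C^{10}$, the maps $G_{st}$ are diffeomorphisms of $\overline B$, and $G_{st}=\mathrm{id}+\delta^2v_{st}+o(\delta^2)$ in $C^1(\overline B)$.*

**Proof.** For $f_s,f_t$ near the identity, we seek $\rho\in\mathbb R$ and $\theta\in C^{4,1/2}(\overline B)$, with the same mean as $|x|^2/2$, such that $g:=f_t^{-1}\circ(Df_s^{-\top}\nabla\theta)$ satisfies
$$\det Dg=\rho\ \text{ in }B,\qquad|g|^2=1\ \text{ on }\partial B.$$
These equations define a $C^2$ map of $(f_s,f_t,\theta,\rho)$ with values in $C^{2,1/2}(\overline B)\times C^{3,1/2}(\partial B)$. The extra derivatives of $f_t$ ensure that inversion and composition are $C^2$ (see de la Llave and Obaya, 1999). At $(\mathrm{id},\mathrm{id},|x|^2/2,1)$, the derivative in $(\theta,\rho)$ is
$$(\dot\theta,\dot\rho)\mapsto(\Delta\dot\theta-\dot\rho,\ 2\partial_n\dot\theta).$$
This is an isomorphism, by Schauder theory for the Neumann problem. The implicit function theorem gives a solution $g\in C^{3,1/2}$ that is a $C^2$ function of $(f_s,f_t)$.

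The map $g$ is $C^1$-close to the identity and preserves $\partial B$. It is thus a diffeomorphism of $\overline B$, and $\rho=1$. The map $f_t\circ g\circ f_s^{-1}=\nabla(\theta\circ f_s^{-1})$ pushes $\mu_s$ to $\mu_t$. Its derivative is close to the identity on the convex set $f_s(\overline B)$, so its potential is convex. Hence $g=g_{ts}$. It follows that $G_{st}$ is a $C^2$ function of $(f_0,\dots,f_3)$ with values in $C^1(\overline B)$.

Write $g_{ts}=\mathrm{id}+\delta g_1+\delta^2g_2+o(\delta^2)$ and expand the identity $Df_s^\top(f_t\circ g_{ts})=\nabla\theta$. At first order, $g_1+\xi_t+D\xi_s^\top x$ is a gradient. Now $D\xi_s^\top x=\nabla(x\cdot\xi_s)-\xi_s$, and $g_1$ is divergence-free and tangent to $\partial B$. Thus $g_1=\mathsf L(\xi_s-\xi_t)$. These terms cancel around a triangle. Therefore
$$G_{st}=\mathrm{id}+\delta^2Q_{st}(\xi)+o(\delta^2)$$
uniformly for bounded $\xi$, where $Q_{st}$ is a continuous quadratic map.

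For $\xi=\nabla a$ we have $g_1=0$. Then $g_2$ is divergence-free and tangent to $\partial B$, and $g_2+D^2a_s\nabla a_t$ is a gradient. So $g_2=v_{st}$, which vanishes if $s$ or $t$ is $0$. This gives $Q_{st}(\nabla a)=v_{st}$. ∎

In particular, $g_{ts}=\mathrm{id}+O(\delta^2)$ when $\xi=\nabla a$. The predictor with $h(X,S)=U_1$ then has fixed positive variance and penalty $O(\delta^4)$. This proves that the exponent is optimal.

### Step 2. The Lie algebra of the limiting fields

Let $\mathfrak g$ be the Lie algebra generated by $v_{12}$, $v_{13}$ and $v_{23}$, for the bracket $[v,w]=Dw\,v-Dv\,w$. Its elements are smooth, divergence-free and tangent to $\partial B$. The flow of $v\in\mathfrak g$ acts on covectors through $\dot x=v(x)$ and $\dot\omega=-Dv(x)^\top\omega$. After normalizing $\omega$, this gives a flow on $\overline B\times\mathbb S^{d-1}$, whose generator we denote by $\tilde v$. The map $v\mapsto\tilde v$ preserves brackets.

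**Lemma 6.** *The fields of $\mathfrak g$ span $\mathbb R^d$ at every point of $B$. No probability measure on $\overline B\times\mathbb S^{d-1}$ is invariant under all their lifted flows.*

**Proof.** *Rotations.* For a matrix $A$, we have $\mathsf L(Ax)=\frac12(A-A^\top)x$. Put $J_i:=e_ie_{i+1}^\top-e_{i+1}e_i^\top$. Since $x_1^2e_1$ is a gradient,
$$v_{12}=-\tfrac12J_1x,\qquad v_{23}=\tfrac12(J_1+\dots+J_{d-1})x.$$
The matrix identity $[J_i,[J_i,J_{i+1}+\dots+J_{d-1}]]=-J_{i+1}$ shows inductively that $\mathfrak g$ contains every $J_ix$. Hence it contains $Jx$ for every skew-symmetric $J$.

*Quadratic fields.* The field $v_{13}$ differs from $-\mathsf L(x_1^2e_2)$ by a rotation field. Consider the homogeneous quadratic fields $W$ with $\mathsf LW\in\mathfrak g$. They form a finite-dimensional space that is stable under brackets with rotation fields, hence under $SO(d)$. This space contains $x_1^2e_2$, and so contains $(e'\cdot x)^2e$ for all orthonormal $e,e'$. It also contains the gradient $(e\cdot x)^2e$. Summing over an orthonormal basis, it contains $|x|^2e$. Therefore $\mathfrak g$ contains, for every $e\in\mathbb R^d$,
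$$V_e:=(d+2)\,\mathsf L(|x|^2e)=\big((d+1)|x|^2-(d-1)\big)e-2(e\cdot x)x.$$
To check this formula, note that the right side is divergence-free, is tangent to $\partial B$, and differs from $(d+2)|x|^2e$ by a gradient. Direct computation gives $[V_e,Jx]=V_{Je}$ and
$$[V_e,V_{e'}]=2\big(d(d+1)|x|^2-(d-1)(d+2)\big)\big((e\cdot x)e'-(e'\cdot x)e\big).$$
Thus $|x|^2Jx\in\mathfrak g$ for every skew-symmetric $J$.

*Spanning.* Suppose that a unit vector $\omega$ is orthogonal to all $Jx$ and all $V_e(x)$. The first condition gives $x=t\omega$ for some $t$. The second gives $0=\omega\cdot V_\omega(x)=(d-1)(t^2-1)$. Hence
$$\omega\perp Jx\ \text{ and }\ \omega\perp V_e(x)\ \text{ for all }J,e\quad\Longrightarrow\quad|x|=1.\tag{15}$$
This proves the first claim.

*Invariant measures.* Let $\mathfrak m$ be an invariant probability measure. Before normalization, the lifted flow of $|x|^2Jx$ is
$$x_t=e^{t|x|^2J}x,\qquad\omega_t=e^{t|x|^2J}\big(\omega-2t(\omega\cdot Jx)x\big).$$
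The quantity $\omega_t\cdot Jx_t$ is constant, and $|\omega_t|\to\infty$ when it is nonzero. So the bounded function $|\omega\cdot Jx|/|\omega|$ tends to zero along every orbit. By invariance and dominated convergence, it vanishes on the support of $\mathfrak m$.

This support is also invariant under the lifted flow of $V_e$. Differentiating $\omega\cdot Jx=0$ along that flow gives $\omega\cdot V_{Je}(x)=0$ on the support. The vectors $Je$ span $\mathbb R^d$, so (15) shows that $\mathfrak m$ is carried by $\{|x|=1\}$. On that set, $\sum_iV_{e_i}\cdot\nabla x_i=2(d-1)>0$. But by invariance each term of this sum has zero integral, which is a contradiction. ∎

### Step 3. The spectral gap

We use two results on classical pseudodifferential operators $A$ of order zero on $\mathbb R^d$, with compactly supported kernel and principal symbol $a$.

* **Defect measures** (Tartar, 1990; Gérard, 1991). Let $u_n$ be unit vectors of $L^2(\mathbb R^d)$, supported in $\overline B$ and converging weakly to zero. Along a subsequence, there is a probability measure $\mathfrak m$ on $\overline B\times\mathbb S^{d-1}$ such that $\langle Au_n,u_n\rangle\to\int a\,d\mathfrak m$ for every $A$.
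* **Commutator estimate** (Calderón, 1965; see Taylor, 1991). For every $C^1$ vector field $W$, we have $\|[W\cdot\nabla,A]\|_{L^2\to L^2}\le C_A\|W\|_{C^1}$.

Suppose that (14) fails for every choice of constants. Then there are $\delta_n\to0$, $\xi^n\to\nabla a$, and mean-zero functions $u_n$ with $\int_B u_n^2\,dx=1$, such that
$$\|u_n\circ G_n-u_n\|=o(\delta_n^2)\tag{16}$$
for each of the three holonomies $G_n=G^n_{st}$. By Lemma 5, $G_n=\mathrm{id}+\delta_n^2v+o(\delta_n^2)$ in $C^1$, where $v=v_{st}$.

*The weak limit vanishes.* Pass to a subsequence such that $u_n\rightharpoonup u$. For $\chi\in C^\infty(\overline B)$, volume preservation and (16) give $\int u_n(\chi\circ G_n-\chi)=o(\delta_n^2)$. Hence $\int u\,v\cdot\nabla\chi=0$ for all $\chi$. This property passes to brackets, so it holds for every $v\in\mathfrak g$. These fields are divergence-free and span $\mathbb R^d$ at every point of $B$, so $\nabla u=0$ in the sense of distributions. As $u$ has mean zero, $u=0$.

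Extend $u_n$ by zero outside $B$, and let $\mathfrak m$ be a defect measure of this sequence.

*The defect measure is invariant.* Extend $v$ to a smooth compactly supported field. Extend $G_n$ to a diffeomorphism of $\mathbb R^d$ with the same expansion in $C^1$. For $\tau\in[0,1]$, set
$$G_n^\tau:=\mathrm{id}+\tau(G_n-\mathrm{id}),\qquad u_n^\tau:=u_n\circ(G_n^\tau)^{-1},\qquad W_n^\tau:=(G_n-\mathrm{id})\circ(G_n^\tau)^{-1}.$$
Then $\partial_\tau u_n^\tau=-W_n^\tau\cdot\nabla u_n^\tau$, and $W_n^\tau=\delta_n^2v+o(\delta_n^2)$ in $C^1$, uniformly in $\tau$.

The operator $A_W:=[W\cdot\nabla,A]+(\operatorname{div}W)A$ is linear in $W$ and has norm $O(\|W\|_{C^1})$. Integration by parts gives
$$\langle Au_n^\tau,u_n^\tau\rangle-\langle Au_n,u_n\rangle=\int_0^\tau\big\langle A_{W_n^{\tau'}}u_n^{\tau'},u_n^{\tau'}\big\rangle\,d\tau',\tag{17}$$
first for smooth functions, and then in $L^2$ by density.

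Since $v$ is smooth, $A_v$ is again a classical operator of order zero. Its principal symbol over $\overline B$ is $\tilde va$. Applying (17) to $A_v$ shows that $\langle A_vu_n^\tau,u_n^\tau\rangle=\langle A_vu_n,u_n\rangle+O(\delta_n^2)$, uniformly in $\tau$.

Now apply (17) to $A$ with $\tau=1$. The left side is $o(\delta_n^2)$ by (16). The right side is $\delta_n^2\langle A_vu_n,u_n\rangle+o(\delta_n^2)$. Therefore
$$\int\tilde va\,d\mathfrak m=0\qquad\text{for all }a\in C^\infty(\overline B\times\mathbb S^{d-1}).$$
This identity passes to brackets, so it holds for every $v\in\mathfrak g$. Applying it to $a$ composed with the flow of $\tilde v$ shows that $\mathfrak m$ is invariant under that flow. This contradicts Lemma 6, and proves (14). ∎

## Appendix D. Proofs of Sections 4.3 and 5

**Proof of Proposition 1.** If $K=2$ or $d=1$, then $T_{0t}\circ T_{ts}=T_{0s}$. In the second case this is because nondecreasing maps compose. So $h_u$ is transport-fair for every $u$.

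Let $K=3$. If $H$ is not ergodic, apply (2) to the indicator of a nontrivial invariant set. If $H$ is ergodic, it is aperiodic, since $\mu_0$ has no atoms. Rokhlin's lemma then gives, for every $n$, disjoint sets $E,HE,\dots,H^{2n-1}E$ of total measure at least $1/2$. Let $u$ be the indicator of the union of the first $n$ of them. Then $\operatorname{Var}_{\mu_0}(u)\ge3/16$ and $\|u\circ H-u\|^2\le1/n$, and (2) concludes. ∎

**Proof of Corollary 1.** Subtracting $\mathbb E[Y]$ from $Y$ and $h_\lambda$, we assume that $\mathbb E[Y]=0$. Writing $h_\lambda$ for $h_\lambda(X,S)$, the hypothesis reads
$$\mathbb E[h_\lambda^2]+\lambda\operatorname{Pen}(h_\lambda)\le2\,\mathbb E[h_\lambda Y].\tag{18}$$
So $h_\lambda$ is bounded in $L^2$, and $\operatorname{Pen}(h_\lambda)\to0$. The penalty is convex and continuous on $L^2$, so every weak limit point is transport-fair, hence constant. Thus $\mathbb E[h_\lambda Y]\to0$, and (18) gives item 1. For item 2, (5) and (18) yield
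$$(1+\lambda\delta^4/C)\operatorname{Var}h_\lambda\le2\operatorname{sd}(h_\lambda)\operatorname{sd}(Y).\qquad∎$$

**Proof of Corollary 2.** The rejection probability is continuous in total variation, and collapsing tuples are dense by Theorem 1. ∎
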